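\documentclass[a4paper,12pt]{amsart}
\usepackage[margin=2.4cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate,algorithm,algpseudocode,hyperref}

\newcommand{\defeq}{\mathrel{\mathop:}=}
\newcommand{\F}{\mathcal{F}}
\newcommand{\GG}{\mathcal{G}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}[1]{\mathbf{1}(#1)}
\DeclareMathOperator{\osc}{osc}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\begin{document}

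\title[A two-thirds law for resampling]{A two-thirds law for resampling in
particle smoothers with weakly informative observations}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We ask how well any resampling scheme can preserve the trajectories of a
particle filter. Our criterion $\lambda$ is a worst-case mean squared error over
path functionals; $1-\lambda$ is the spectral gap of the conditional particle
filter with ancestor tracing. We consider uniformly stable Feynman-Kac models
that run for $L$ mixing times and whose log-potentials oscillate by at most
$\eps=O(1)$ per mixing time. Among unbiased schemes returning $N$ equally
weighted particles, the minimax order of $\lambda$ is
$\min\{1,(1+(\eps L)^{2/3}+\eps^2L)/N\}$, for all $N$ and uniformly in the
time-discretisation. It is attained by running SSP (Srinivasan sampling process)
resampling along the genealogical tree. The lower bound holds in every
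non-degenerate model once the two-thirds term is capped at $1/\eps$. In fine
discretisations of such models, killing resampling and SSP resampling with mean
partition only achieve $\min\{1,(1+\eps L)/N\}$, although the latter has the least
possible resampling rate. If unequal weights are allowed, the two-thirds term
disappears from the minimax order. For a uniformly ergodic chain with $T$
non-degenerate potentials of strength $T^{-1/2}$, the best equally weighted
conditional particle filter needs of the order of $T^{1/3}$ particles.
\end{abstract}

\maketitle
\sloppy

\section{Introduction}

A particle filter \cite{gordon} produces a tree of trajectories, and smoothing
algorithms such as the conditional particle filter \cite{adh} are built on that
tree. Resampling prunes it, until all trajectories share one ancestor. This
`path degeneracy' decides how many particles a smoother needs; see
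\cite{chopin-papaspiliopoulos} for background.

With weakly informative observations, most of the pruning can be due to the
resampling scheme rather than to the data. Chopin, Singh, Soto and Vihola
\cite{cssv} compared several schemes in this regime by their \emph{overall
resampling rate}, the intensity of resampling events as the time step
vanishes. Systematic and SSP resampling, applied after partitioning the weights
about their mean, had the lowest rate and were recommended. The link between
rate and accuracy was examined by simulation, and two of the outcomes suggest
that the rate is not all that matters for smoothing. Plain systematic resampling
was competitive in smoothing but not in filtering, and adaptive resampling could
beat every non-adaptive scheme in smoothing.

Existing theory concerns particular schemes. With multinomial resampling and
strong mixing, a number of particles $N$ proportional to the number of steps
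suffices for the conditional particle filter \cite{alv,ldm}; see also
\cite{chopin-singh}, and \cite{huggins-roy} for adaptive resampling. A
continuous-time sampler based on killing is analysed in
\cite{arnaudon-delmoral}, and conditional versions of two schemes of \cite{cssv}
are constructed in \cite{ksv}. The genealogy is studied in
\cite{jmr,koskela,brown}, for multinomial resampling or under a random
assignment of offspring to parents.

We treat the scheme itself as the unknown, and allow it to use the weights, the
positions and the whole history. We measure it by the worst-case smoothing error
$\lambda\in[0,1]$ of Section \ref{sec:smoothers}. The models are uniformly stable
in the sense of Assumption \ref{a:weak}, and are described by the horizon $L$ and
the strength $\eps=O(1)$ of the potentials, both measured in units of the mixing
time. Our results are as follows, with all orders truncated at one.
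\begin{itemize}
\item SSP resampling along the genealogical tree, which costs $O(N)$ per step,
satisfies
\begin{equation}\label{eq:main}
  \lambda\lesssim\frac{1+(\eps L)^{2/3}+\eps^2L}{N}
\end{equation}
for every $N$ and every time step (Theorem \ref{thm:upper}).
\item No unbiased scheme with equal weights improves on this order over the class
of models (Theorem \ref{thm:minimax}). In each non-degenerate model (Assumption
\ref{a:nondeg}) the same lower bound holds with the two-thirds term capped at
$1/\eps$ (Theorem \ref{thm:lower}).
\item In fine discretisations of non-degenerate models, killing and SSP with mean
partition have $\lambda\asymp(1+\eps L)/N$ (Proposition \ref{prop:blind}). Two
schemes with the same minimal resampling rate can therefore differ by an
unbounded factor. For independent states we also obtain exact comparisons for
every $N$ (Proposition \ref{prop:exact}).
\item If the particles may carry weights, as in adaptive resampling, the minimax
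order is $(1+\eps^2L)/N$ (Theorem \ref{thm:weighted}). The two-thirds term is thus
the price of equal weights.
\end{itemize}

The exponent has a short heuristic explanation. The weight deviations of $K$
particles with a common ancestor partly cancel, and the net drift of their number
is of order $\eps\sqrt K$. That number is an integer, so an unbiased scheme must
give it a variance of this order per unit time. Pairing deaths with births inside
the family avoids anything more, whereas blind pairing gives $\eps K$. The family
of a surviving trajectory grows at the speed variance$/K$, and
$K'=\eps/\sqrt K$ leads to $K\asymp(\eps L)^{2/3}$.

Randomised rounding on a tree is not new. It is the tree based branching of Crisan
and Lyons \cite{crisan-lyons}, applied to trees of cubature paths in
\cite{crisan-ortiz}, and its pairwise form goes back to
\cite{deville-tille,srinivasan} and was brought to particle filters in \cite{gcw}.
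Our contribution is to run it on the evolving genealogy and to prove that this
has the optimal order. We consider ancestor tracing only. Backward sampling and
its variants \cite{ksv} use transition densities and are not subject to our lower
bounds.

\section{Feynman-Kac models and particle smoothers}
\label{sec:smoothers}

Let $\M$ be the law of a Markov chain $X_{0:T}$ on a standard Borel space, with
initial law $M_0$ and kernels $M_1,\ldots,M_T$. Given bounded positive potentials
$G_0,\ldots,G_{T-1}$, the smoothing distribution is \cite{del-moral}
\[
  \pi(\mathrm{d}x_{0:T})\defeq\frac1{\mathcal Z}\prod_{t=0}^{T-1}G_t(x_t)\,
  \M(\mathrm{d}x_{0:T}).
\]
We write $[N]=\{1,\ldots,N\}$, $\osc u=\sup u-\inf u$, and
$z(a)=\sum_{i\in a}z^i$ for a vector $z^{1:N}$ and $a\subset[N]$.

\begin{algorithm}
\caption{\textsc{ParticleFilter}}\label{alg:pf}
\begin{algorithmic}[1]
\State Draw $X_0^i\sim M_0$ independently for $i\in[N]$.
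\For{$t=0,\ldots,T-1$}
\State Set $\bar G_t=N^{-1}\sum_iG_t(X_t^i)$ and $w_t^i=G_t(X_t^i)/\bar G_t$.
\State Draw the parents $A_t^{1:N}$ from the resampling scheme.
\State Draw $X_{t+1}^j\sim M_{t+1}(X_t^{A_t^j},\,\cdot\,)$ independently for $j\in[N]$.
\EndFor
\end{algorithmic}
\end{algorithm}

In Algorithm \ref{alg:pf}, let $\F_t$ be generated by the particles up to time $t$
and the parents up to time $t-1$. A \emph{resampling scheme} is any choice of the
conditional laws of $A_t^{1:N}$ given $\F_t$; it may depend on the model. Let $\P$
be the law of the algorithm and $O_t^i\defeq\#\{j:A_t^j=i\}$ the offspring numbers.
We only consider \emph{unbiased} schemes, for which
$\E_\P[O_t^i\mid\F_t]=w_t^i$. Every such scheme eliminates on average at least
\[
  \iota_t\defeq\sum_{i=1}^N(1-w_t^i)_+
\]
particles at time $t$, with equality if each $O_t^i$ is a rounding of $w_t^i$.

Let $\mathbf X_t^i$ be the ancestral path of particle $i$ at time $t$, and put
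$\pi^N(f)\defeq N^{-1}\sum_if(\mathbf X_T^i)$. Weighting by the likelihood estimate
gives the law $\Q\defeq\mathcal Z^{-1}\bar G_0\cdots\bar G_{T-1}\,\P$, which is the
stationary law of the particle system in particle Markov chain Monte Carlo
\cite{adh}.

\begin{definition}[Smoothing error]
\[
  \lambda\defeq\sup\Big\{\E_\Q\big[(\pi^N(f)-\pi(f))^2\big]\,:\,
  f\in L^2(\pi),\ \Var_\pi(f)\le1\Big\}.
\]
\end{definition}

Independent draws from $\pi$ would give $\lambda=1/N$, so $1/\lambda$ is an
effective number of trajectories. For a second interpretation, draw $B_T$ uniformly
from $[N]$, and set $B_t=A_t^{B_{t+1}}$ and $\xi_t=X_t^{B_t}$. Because
$\bar G_t=G_t(\xi_t)/w_t^{B_t}$, the joint law under $\Q$ can be generated as
follows, as in \cite{adh}.
\begin{enumerate}[(a)]
\item The \emph{reference} $\xi_{0:T}$ has law $\pi$, the index $B_0$ is uniform,
and $X_t^{B_t}=\xi_t$.
\item The parents $A_t^{1:N}$ are drawn from the scheme reweighted by
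$O_t^{B_t}/w_t^{B_t}$, and $B_{t+1}$ is uniform among the offspring of $B_t$.
\item All other particles are drawn as in Algorithm \ref{alg:pf}.
\end{enumerate}
The conditional particle filter carries out these steps for a given $\xi_{0:T}$ and
returns a uniformly chosen trajectory. Its kernel $P$ satisfies
$\langle f,Pg\rangle_\pi=\E_\Q[\pi^N(f)\pi^N(g)]$. Hence $P$ is reversible and
positive, $\lambda\le1$ is its rate of convergence in $L^2(\pi)$, and $1-\lambda$
is its spectral gap.

\section{Weakly informative models}
\label{sec:models}

Define $h_T\equiv1$, $\hat h_t\defeq M_{t+1}h_{t+1}$ and $h_t\defeq G_t\hat h_t$.
Under $\pi$, the states form a Markov chain with kernels
$M_{t+1}(x,\mathrm{d}y)h_{t+1}(y)/\hat h_t(x)$.

\begin{assumption}\label{a:weak}
There are an integer $1\le m\le T$ and a number $\eps>0$ such that, for all $t$,
\begin{enumerate}[(i)]
\item $\osc\log G_t\le\delta\defeq\eps/m$ and $\osc\log h_t\le\eps$;
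\item for all $x,x'$, the laws of $X_{t+m}$ under $\pi$ given $X_t=x$ and given
$X_t=x'$ are within total variation distance $1/2$.
\end{enumerate}
We set $L\defeq T/m$.
\end{assumption}

For weak potentials, this follows from mixing of the latent dynamics alone.

\begin{lemma}\label{lem:sufficient}
Suppose that (ii) holds with $\M$ in place of $\pi$ and $1/4$ in place of $1/2$, and
that $\osc\log G_t\le\eps/(2m)$ for some $\eps\le1/4$. Then Assumption
\ref{a:weak} holds.
\end{lemma}

Lower bounds for an individual model require that $\eps$ does not overstate the
potentials.

\begin{assumption}\label{a:nondeg}
The law $M_0$ has no atoms, and there is an integer $n\ge m$ such that
\[
  \Var_\M\Big(\sum_{u=t}^{t+n-1}\log G_u(X_u)\;\Big|\;X_t=x\Big)\ge\eps^2
  \qquad\text{for all $x$ and all $t\le T-n$.}
\]
\end{assumption}

Throughout, $c$, $C$ and the constants hidden in $\lesssim$, $\gtrsim$ and
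$\asymp$ depend only on an upper bound for $\eps$ and, where Assumption
\ref{a:nondeg} is used, on an upper bound for $n/m$. They do not otherwise depend on
$N$, $T$, $m$, $\eps$, the model or the scheme.

\begin{example}[Path integral model]\label{ex:path}
Let $Z$ be a time-homogeneous, uniformly ergodic Markov process with a non-atomic
initial law, and let $V$ be bounded and non-constant. Let $M_t$ be the transition
of $Z$ over time $\Delta\le1$, and let $G_t=\exp(-\theta\Delta V)$. For small
$\theta$, Lemma \ref{lem:sufficient} applies with $m$ of order $1/\Delta$. Then
$\eps$ is of order $\theta$ and $L$ is of the order of the horizon $T\Delta$,
whatever the value of $\Delta$. By the exponential decay of correlations, the
variance in Assumption \ref{a:nondeg} is $\theta^2(\sigma_\Delta^2n\Delta+O(1))$,
where $\sigma^2_\Delta=\Delta\sum_{j\in\mathbb Z}\Cov(V(Z_0),V(Z_{|j|\Delta}))$ in
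stationarity. So that assumption holds with bounded $n/m$ whenever
$\sigma_\Delta^2$ is bounded away from zero. Taking $\Delta=1$ covers chains in
discrete time.
\end{example}

\section{Genealogically balanced resampling schemes}
\label{sec:balanced}

A \emph{family} at time $t$ is the set of descendants at time $t$ of one particle
of some time $s\le t$. In particular, every singleton is a family.

\begin{definition}[Genealogically balanced scheme]\label{def:balanced}
An unbiased scheme is \emph{genealogically balanced} if, for all $t$,
\begin{enumerate}[(i)]
\item $O_t(a)\in\{\lfloor w_t(a)\rfloor,\lceil w_t(a)\rceil\}$ for every family $a$
at time $t$;
\item $\Cov_\P(O_t^i,O_t^j\mid\F_t)\le0$ for all $i\ne j$.
\end{enumerate}
\end{definition}

Algorithm \ref{alg:ssp} maintains a rooted binary tree $\mathcal T$ whose leaves
are the current particles. The initial tree is arbitrary.

\begin{algorithm}
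\caption{\textsc{GenealogicalSSP}$(w^{1:N},\mathcal T)$}\label{alg:ssp}
\begin{algorithmic}[1]
\State Set $y^{1:N}\gets w^{1:N}$.
\For{each internal node of $\mathcal T$, children before parents,}
\If{two leaves $i,j$ below the node have non-integer $y^i,y^j$}
\State Set $\alpha\gets\min\{\lceil y^i\rceil-y^i,\,y^j-\lfloor y^j\rfloor\}$ and
$\beta\gets\min\{y^i-\lfloor y^i\rfloor,\,\lceil y^j\rceil-y^j\}$.
\State Draw $U=\alpha$ with probability $\beta/(\alpha+\beta)$, and $U=-\beta$ otherwise.
\State Set $(y^i,y^j)\gets(y^i+U,\,y^j-U)$.
\EndIf
\EndFor
\State Give particle $i$ exactly $O^i=y^i$ offspring.
\State Replace leaf $i$ by a binary tree on its offspring, delete the branches
without offspring, and contract the nodes with one child.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:ssp}
Genealogical SSP resampling is genealogically balanced, and takes $O(N)$
operations per step.
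\end{proposition}

\begin{theorem}\label{thm:upper}
Under Assumption \ref{a:weak}, every genealogically balanced scheme satisfies
\eqref{eq:main} for all $N\ge1$.
\end{theorem}

Both are proved in Appendix \ref{app:upper}.

\begin{remark}
\begin{enumerate}[(i)]
\item The scheme eliminates $\iota_t$ particles on average. For potentials
$\exp(-\Delta v^i)$ and fixed $N$, Definition \ref{def:balanced} shows that two
eliminations have probability $O(\Delta^2)$. The overall resampling rate is
therefore $\sum_i(v^i-\bar v)_+$, as for the schemes recommended in \cite{cssv}.
\item The reweighting in step (b) of Section \ref{sec:smoothers} is simple, because
$y^b$ is a martingale running from $w^b$ to $O^b$. Whenever the reference index
$b$ is one of $i,j$, multiply the probability of each value of $U$ by the ratio of
the new to the old $y^b$. See \cite{finke} for conditional resampling in general.
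\end{enumerate}
\end{remark}

\section{Lower bounds and comparison of schemes}
\label{sec:lower}

The results of this section are proved in Appendix \ref{app:lower}.

\subsection{Arbitrary unbiased schemes}

\begin{theorem}\label{thm:lower}
Under Assumptions \ref{a:weak} and \ref{a:nondeg}, every unbiased scheme satisfies
\[
  \lambda\gtrsim1\wedge\frac{1+\min\{(\eps L)^{2/3},1/\eps\}+\eps^2L}{N}.
\]
Moreover, there is $c>0$ such that $\eps N\le c$ implies
$1-\lambda\le\exp\big(-c\,\eps\lfloor T/n\rfloor N^{-3/2}\big)$.
\end{theorem}

This matches Theorem \ref{thm:upper}, model by model, if $N\le1/\eps$, if
$L\le\eps^{-5/2}$, or if $L\ge\eps^{-4}$. The first case includes fixed $N$ with
vanishing potentials. In the minimax sense no restriction is needed.

\begin{theorem}\label{thm:minimax}
For all $N$, $\eps$ and $m\le T$, there is a model satisfying Assumption
\ref{a:weak} in which every unbiased scheme has
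\[
  \lambda\gtrsim1\wedge\frac{1+(\eps L)^{2/3}+\eps^2L}{N}.
\]
\end{theorem}

\subsection{Killing and SSP resampling with mean partition}

We recall two schemes from \cite{cssv}. In \emph{killing} resampling the $A^i$ are
independent: $A^i=i$ with probability $w^i/\max_jw^j$, and otherwise $A^i$ is drawn
with probabilities $w^{1:N}/N$. For \emph{SSP with mean partition} we only need its
law when $\sum_i|w^i-1|<1$, computed in \cite[Appendix A]{cssv}. With probability
$(1-w^k)_+(w^\ell-1)_+/\iota$, particle $k$ is eliminated, particle $\ell$ is
duplicated and the others are kept. With the remaining probability $1-\iota$ all
particles are kept.

\begin{proposition}\label{prop:blind}
Under Assumptions \ref{a:weak} and \ref{a:nondeg}, there is $c>0$ such that, if
$N\delta\le c$, both schemes satisfy $\lambda\asymp1\wedge\big((1+\eps L)/N\big)$.
\end{proposition}

In Example \ref{ex:path}, the condition $N\delta\le c$ holds for all sufficiently
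small $\Delta$. When $L\ge\eps^{-4}$ and $N\ge\eps L$, these schemes then lose a
factor of order $1/\eps$ against genealogical SSP.

The next statement concerns a log-likelihood of bounded variance that is spread
over many steps. It follows from Theorems \ref{thm:upper} and \ref{thm:lower} and
Proposition \ref{prop:blind}, with $m$ and $n$ fixed and $\eps$ of order $T^{-1/2}$.

\begin{corollary}
In Example \ref{ex:path}, take $\Delta=1$ and $\theta=T^{-1/2}$, and assume
$\sigma_1^2>0$. Let $T\to\infty$ and $N=N(T)$.
\begin{enumerate}[(i)]
\item If $N/T^{1/3}\to\infty$, then $\lambda\to0$ for genealogical SSP.
\item If $N/T^{1/3}\to0$, then $\lambda\to1$ for every sequence of unbiased schemes.
\item If $N/T^{1/2}\to0$, then $\liminf\lambda>0$ for killing and for SSP with mean
partition.
\end{enumerate}
\end{corollary}

\subsection{Exact comparison for independent states}

Let $K_t^i$ be the number of descendants at time $t$ of the initial particle $i$.
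The probability under $\Q$ that two independently chosen trajectories start from
the same particle is
\[
  D\defeq\E_\Q\sum_{i=1}^N(K_T^i/N)^2.
\]

\begin{proposition}\label{prop:exact}
Suppose that $M_t(x,\,\cdot\,)$ does not depend on $x$, for any $t$, and let $N\ge2$.
\begin{enumerate}[(i)]
\item Every unbiased scheme with property (i) of Definition \ref{def:balanced}
minimises $\E_\Q[\psi(K_T^i)]$ among all unbiased schemes, simultaneously for all
$i$ and all convex $\psi$.
\item If the conditional law of $O_t^{1:N}$ depends only on $w_t^{1:N}$ and is
equivariant under relabelling of the particles, then
\[
  1-D\le\Big(1-\frac1N\Big)\prod_{t=0}^{T-1}\Big(1-\frac{2\E_\Q\iota_t}{N(N-1)}\Big).
\]
Equality holds if all $w_t^i\le2$ and each $O_t^i$ is a rounding of $w_t^i$.
\end{enumerate}
\end{proposition}

Part (ii) is the classical calculation for Cannings models \cite{cannings}, and a
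similar product is used as an approximation in \cite{ksv}. It shows that, in these
models and for $w_t^i\le 2$, the minimal resampling rate does minimise $D$ among
schemes that ignore the ancestry. Part (i) covers plain systematic resampling with
offspring listed in the order of their parents, because families are then
intervals. This is consistent with its good smoothing performance in \cite{cssv}.

\section{Comparison with adaptive resampling}
\label{sec:weighted}

Now let the particles carry weights $\omega_t^i\ge0$ that sum to $N$, with
$\omega_0^i=1$. Redefine $\bar G_t=N^{-1}\sum_i\omega_t^iG_t(X_t^i)$,
$w_t^i=\omega_t^iG_t(X_t^i)/\bar G_t$ and
$\pi^N(f)=N^{-1}\sum_i\omega_T^if(\mathbf X_T^i)$. A \emph{weighted scheme} draws
the parents together with the new weights $\omega_{t+1}^{1:N}$. It is unbiased if
the total new weight of the offspring of $i$ has conditional mean $w_t^i$. This
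includes adaptive resampling \cite{liu-chen} with any trigger. The definitions of
$\Q$ and $\lambda$ are unchanged.

The following scheme is of the type used in the weighted ensemble method
\cite{huber-kim}; see also \cite{gandy-lau}.

\begin{definition}[Split-merge resampling]
Keep the particles with their weights $w_t^{1:N}$, except that when $t$ is a
multiple of $m$, repeat the following while some weight exceeds $8$. Merge the two
lightest particles, by keeping one of them with probability proportional to its
weight and giving it their total weight. Then split the heaviest particle into two
copies of half its weight.
\end{definition}

\begin{theorem}\label{thm:weighted}
\begin{enumerate}[(i)]
\item Under Assumption \ref{a:weak} with $\eps\le1/10$, split-merge resampling
satisfies $\lambda\lesssim(1+\eps^2L)/N$.
\item For all $N$, $\eps$ and $m\le T$, there is a model satisfying Assumption
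\ref{a:weak} in which every unbiased weighted scheme has
$\lambda\gtrsim1\wedge\big((1+\eps^2L)/N\big)$.
\end{enumerate}
\end{theorem}

The proof is in Appendix \ref{app:weighted}. For $\eps>1/10$, Theorem
\ref{thm:upper} already gives the order in (i).

\section{Discussion}

The overall resampling rate counts eliminations, but smoothing depends on who
replaces the eliminated particle. Replacement by a close relative loses only the
recent past. Genealogical SSP makes the transfer of particles between families as
small as unbiasedness permits, at all lags at once. It keeps the minimal rate and
the linear cost, and its smoothing error has the minimax order among equally
weighted schemes. This favours retaining the genealogical structure over
partitioning the weights when the aim is smoothing. Carrying weights brings a
further gain in the minimax order exactly when $\eps^{-1}\ll L\ll\eps^{-4}$ and $N$
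is large enough for the bounds not to be truncated.

Our constants are not optimised, and we report no simulations. Assumption
\ref{a:weak} requires uniform forgetting and bounded log-potentials. We have not
analysed systematic resampling with a deterministic mean partition. Finally, when
$N\gg1/\eps$ and $\eps^{-5/2}\ll L\ll\eps^{-4}$, we prove optimality only in the
minimax sense, and a scheme tailored to one model might do better there.

\appendix

\section{Preliminaries}
\label{app:prelim}

\begin{proof}[Proof of Lemma \ref{lem:sufficient}]
Put $o_t=\osc\log h_t$. If $t+m>T$, then $o_t\le\eps/2$. Otherwise $h_t$ equals
$M_{t+1}\cdots M_{t+m}h_{t+m}$ times a function whose logarithm oscillates by at
most $\eps/2$, so that $o_t\le\eps/2+(e^{o_{t+m}}-1)/4$. Backward induction gives
$o_t\le\eps$. Given $X_t$, the density of the next $m$ states under $\pi$ with
respect to $\M$ is then at least $e^{-3\eps/2}\ge2/3$. The two laws in (ii)
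therefore have a common part of mass at least $\frac23\cdot\frac34$.
\end{proof}

From now on $\E$ denotes expectation under $\Q$, extended by the reference, and
Assumption \ref{a:weak} is in force except in the proofs of Propositions
\ref{prop:ssp} and \ref{prop:exact}. Multiplying the potentials by constants
changes neither $\P$ nor $\Q$, so we assume $\inf h_t=1$. Then $h_t$ and $\hat h_t$
take values in $[1,e^\eps]$, $G_t\asymp1$ and $e^{-\delta}\le w_t^i\le e^\delta$. By
density, it suffices to consider bounded $f$ in the definition of $\lambda$.

\subsection{Martingales associated with the reference}

Let $\F_{t+}=\F_t\vee\sigma(A_t^{1:N})$, $\GG_t=\F_t\vee\sigma(B_t)$ and
$\GG_{t+}=\F_{t+}\vee\sigma(B_{t+1})$. By the construction in Section
\ref{sec:smoothers}, given $\GG_t$ or $\GG_{t+}$, the future of $\xi$ is the chain
$\pi$ started from $\xi_t$. Put
\[
  H_t=\sum_ih_t(X_t^i),\qquad H_{t+}=\sum_iO_t^i\hat h_t(X_t^i).
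\]
Both lie in $[N,e^\eps N]$. Unbiasedness gives
$\E_\P[\bar G_tH_{t+}\mid\F_t]=H_t$, and $\E_\P[H_{t+1}\mid\F_{t+}]=H_{t+}$.
Hence $\mathrm{d}\Q/\mathrm{d}\P$ is proportional to
$\bar G_0\cdots\bar G_{t-1}H_t$ on $\F_t$, and to $\bar G_0\cdots\bar G_tH_{t+}$ on
$\F_{t+}$. In particular:
\begin{equation}\label{eq:equivalent}
\begin{gathered}
\text{over one resampling, one mutation, or at most $n$ steps,}\\
\text{the conditional law under $\Q$ has density $\asymp1$ with respect to that under $\P$.}
\end{gathered}
\end{equation}
The same calculation, restricted to the descendants of one particle, gives
\begin{equation}\label{eq:posterior}
  \Q(B_t=i\mid\F_t)=\frac{h_t(X_t^i)}{H_t}\asymp\frac1N,\qquad
  \Q(B_{t+1}=j\mid\F_{t+})=\frac{\hat h_t(X_t^{A_t^j})}{H_{t+}}\asymp\frac1N.
\end{equation}

Fix a time $s$, a set $a\subset[N]$ of particles of that time, and a bounded path
functional $f$. For $t\ge s$, let $a_t$ be the descendants of $a$, let
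$f_t=\E_\pi[f\mid X_{0:t}=\,\cdot\,]$, and set
\[
  \phi_t^i=\one{i\in a_t}f_t(\mathbf X_t^i),\qquad\phi_t=\phi_t^{B_t},\qquad
  \mu_t=\E[\phi_t\mid\F_t],\qquad\mu_{t+}=\E[\phi_t\mid\F_{t+}].
\]
Then $\phi_t=\one{B_s\in a}f_t(\xi_{0:t})$ is a $\GG$-martingale, and
$\mu_s,\mu_{s+},\mu_{s+1},\ldots$ is an $\F$-martingale, which we call the
\emph{projection of $(a,f)$}. For $f\equiv1$ we denote it by $p$. With $K_t=|a_t|$,
\begin{equation}\label{eq:p-K}
  e^{-\eps}K_t\le Np_t\le e^\eps K_t,\qquad
  e^{-\eps}K_{t+1}\le Np_{t+}\le e^\eps K_{t+1}.
\end{equation}
Let $\gamma_t(x)$ be the variance of $h_{t+1}$ under $M_{t+1}(x,\,\cdot\,)$.

\begin{lemma}\label{lem:increments}
For every unbiased scheme, with $z^i=\hat h_t(X_t^i)(\phi_t^i-\mu_t)$,
\begin{align}
  \E[(\mu_{t+}-\mu_t)^2\mid\F_t]
  &\asymp N^{-2}\Var_\P\Big(\sum_iO_t^iz^i\;\Big|\;\F_t\Big),\label{eq:res}\\
  \E[(\mu_{t+1}-\mu_{t+})^2\mid\F_{t+}]
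  &\lesssim N^{-1}\E\big[(\phi_{t+1}-\phi_t)^2
  +\gamma_t(\xi_t)(\phi_t-\mu_{t+})^2\mid\F_{t+}\big].\label{eq:mut}
\end{align}
If $f\equiv1$, then \eqref{eq:mut} holds with $\asymp$. If $s=0$, $a=[N]$ and
$\pi(f)=0$, then $\E\mu_0^2\lesssim\pi(f^2)/N$.
\end{lemma}

\begin{proof}
We have $\mu_{t+}-\mu_t=H_{t+}^{-1}\sum_iO_t^iz^i$, and the sum is conditionally
centred under $\P$. So \eqref{eq:res} follows from \eqref{eq:equivalent}. Similarly,
\[
  \mu_{t+1}-\mu_{t+}=H_{t+1}^{-1}\sum_jh_{t+1}(X_{t+1}^j)(\phi_{t+1}^j-\mu_{t+}),
\]
where, under $\P$ given $\F_{t+}$, the sum is centred and its terms are independent.
With $i=A_t^j$, the variance of term $j$ is at most
\[
  2\E_\P\big[h_{t+1}(X_{t+1}^j)^2(\phi_{t+1}^j-\phi_t^i)^2\mid\F_{t+}\big]
  +2\gamma_t(X_t^i)(\phi_t^i-\mu_{t+})^2,
\]
and for $f\equiv1$ it equals $\gamma_t(X_t^i)(\phi_t^i-\mu_{t+})^2$. Sum over $j$ and
use \eqref{eq:posterior}. Finally, $H_0\mu_0=\sum_i(h_0f_0)(X_0^i)$ is a sum of
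independent centred terms under $\P$.
\end{proof}

\subsection{Auxiliary bounds}

The first is a standard summation argument; cf.\ \cite{garsia}.

\begin{lemma}\label{lem:summation}
On a finite range of times, let $Y_t\ge0$ be non-decreasing and adapted to a
filtration $(\mathcal H_t)$, and let $c_t\ge0$ satisfy
$\E[\sum_{u\ge t}c_u\mid\mathcal H_t]\le\kappa$ for all $t$. Then
$\E\sum_tY_tc_t\le\kappa\,\E\max_tY_t$. If $c_t$ is adapted, then
$\E(\sum_tc_t)^2\le2\kappa^2$.
\end{lemma}

\begin{proof}
Write $Y_t$ as the sum of its initial value and its increments, exchange the sums
and condition. For the second claim, take $Y_t=\sum_{u\le t}c_u$.
\end{proof}

\begin{lemma}\label{lem:gamma}
For all $x$ and $t+k\le T$, we have
$\E_\pi[\sum_{u=t}^{t+k-1}\gamma_u(X_u)\mid X_t=x]\lesssim\eps^2(1+k/m)$. Under
Assumption \ref{a:nondeg}, this expectation is $\asymp\eps^2$ for $k=n$.
\end{lemma}

\begin{proof}
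By splitting into blocks, it suffices to consider $k\le m$ and $k=n$. Under $\M$
given $X_t=x$, the process $R_u=h_u(X_u)\prod_{r=t}^{u-1}G_r(X_r)/h_t(x)$ is the
density martingale of $\pi$. For $u\le t+k$ its logarithm oscillates by at most
$(1+k/m)\eps$, so $R_u\asymp1$. The conditional variance of $R_{u+1}-R_u$ is
therefore $\asymp\gamma_u(X_u)$, and the expectation in question is
$\asymp\Var_\M(R_{t+k})\asymp\Var_\M(\log R_{t+k})\lesssim\eps^2$. For $k=n$, the
standard deviation of $\log R_{t+n}$ is at least $\eps-\eps/2$, because that of
$\log h_{t+n}(X_{t+n})$ is at most $\eps/2$.
\end{proof}

Put $C_t^{ij}=-\Cov_\P(O_t^i,O_t^j\mid\F_t)$ for $i\ne j$. Since $\sum_iO_t^i=N$, we
have $\sum_{j\ne i}C_t^{ij}=\Var_\P(O_t^i\mid\F_t)$. If all $C_t^{ij}\ge0$, then for
any $\F_t$-measurable $z^{1:N}$,
\begin{equation}\label{eq:dirichlet}
  \Var_\P\Big(\sum_iO_t^iz^i\;\Big|\;\F_t\Big)=\sum_{i<j}C_t^{ij}(z^i-z^j)^2
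  \le2\sum_i\Var_\P(O_t^i\mid\F_t)(z^i)^2.
\end{equation}

\begin{lemma}\label{lem:block}
Suppose that $C_u^{ij}\ge0$ and $\Var_\P(O_u^i\mid\F_u)\lesssim\delta$ for all
$u,i,j$. Then every projection satisfies, for $s\le t\le t'$,
\[
  \E[(\mu_{t'}-\mu_t)^2\mid\F_t]\lesssim\frac{1+\delta(t'-t)}N\,\E[\phi_{t'}^2\mid\F_t].
\]
The contribution of the mutation steps obeys the same bound with $\eps\delta$ in
place of $\delta$.
\end{lemma}

\begin{proof}
Condition on $\F_t$. By \eqref{eq:res}, \eqref{eq:dirichlet} and
\eqref{eq:posterior}, resampling at time $u$ contributes
$\lesssim\delta N^{-1}\E(\phi_u-\mu_u)^2\le\delta N^{-1}\E\phi_{t'}^2$. In
\eqref{eq:mut}, the terms $\E(\phi_{u+1}-\phi_u)^2$ sum to at most $\E\phi_{t'}^2$.
For the remaining terms, apply Lemmas \ref{lem:summation} and \ref{lem:gamma} with
$\mathcal H_u=\GG_{u+}$, $c_u=\gamma_u(\xi_u)$ and
$Y_u=\max_{t\le r\le u}(\phi_r-\mu_{r+})^2$. Doob's inequality gives
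$\E\max_uY_u\le16\,\E\phi_{t'}^2$.
\end{proof}

\section{Proofs for Section \ref{sec:balanced}}
\label{app:upper}

\begin{proof}[Proof of Proposition \ref{prop:ssp}]
The update of $\mathcal T$ ensures that every non-empty family is the leaf set of a
node. Each pairwise step makes at least one of its two coordinates an integer, and
integers are never changed. By induction, once a node is processed, at most one
leaf below it has a non-integer value. At the root there is none, because the sum
is $N$. The vector $y$ is a martingale, and $y^iy^j$ is a supermartingale for
$i\ne j$. This gives unbiasedness and property (ii). The sum over the leaves of a
node is unchanged up to and including the step at that node. Afterwards at most one
of its terms changes, and it stays within its unit interval. This gives property
(i). The tree has $2N-1$ nodes.
\end{proof}

\subsection{Outline of the proof of Theorem \ref{thm:upper}}

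By \eqref{eq:dirichlet}, the resampling noise is the energy of a network with
conductances $C_t^{ij}$, and Definition \ref{def:balanced} bounds the total
conductance leaving each family. Lemma \ref{lem:cut} bounds the accumulated
conductance between the reference and the particles outside its family. We then
sort the pairs $i,j$ by the age of their last common ancestor, on a dyadic scale,
which allows us to treat all of $L^2(\pi)$ at once.

\subsection{The proof}

Let the scheme be genealogically balanced. A rounding with mean $w$ has variance at
most the distance from $w$ to any integer. Hence every family $a$ satisfies
\begin{equation}\label{eq:cut}
  \sum_{i\in a,\,j\notin a}C_t^{ij}=\Var_\P(O_t(a)\mid\F_t)\le\big|w_t(a)-|a|\big|.
\end{equation}
Taking singletons shows that Lemma \ref{lem:block} applies. For $s\le t$, let
$c_{s,t}$ be the sum of $C_t^{B_tj}$ over those $j$ that do not descend from
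particle $B_s$ of time $s$. Note that $c_{s,t}$ is non-decreasing in $s$.

\begin{lemma}\label{lem:cut}
With $\Psi(x)=x^{2/3}+xN^{-1/2}$, for all $s+k\le T$,
\[
  \E\Big[\sum_{t=s}^{s+k-1}c_{s,t}\;\Big|\;\GG_s\Big]\lesssim\Psi(\delta k).
\]
\end{lemma}

\begin{proof}
Put $x=\delta k$. Since $c_{s,t}\lesssim\delta$, we may assume $x\ge1$. Set
$R=x^{2/3}$. Condition on $\F_s$ throughout, fix a particle $i_0$ of time $s$, and
let $a=\{i_0\}$. Write $\E'$ for expectation given also $B_s=i_0$. By
\eqref{eq:p-K}, any $\F_t$-measurable $Y\ge0$ satisfies
\begin{equation}\label{eq:tilt}
  \E'Y=\E[p_tY]/p_s\asymp\E[K_tY],
\end{equation}
and $K_t\ge1$ under $\E'$. Let $v_t=\Var_\P(O_t(a_t)\mid\F_t)$. By
\eqref{eq:posterior} and \eqref{eq:cut}, $\E'[c_{s,t}\mid\F_t]\lesssim v_t/K_t$.

\emph{Small families.} For the projection $p$, the vector $z$ in \eqref{eq:res}
satisfies $z^i-z^j\ge1$ when $i\in a_t$ and $j\notin a_t$. So \eqref{eq:dirichlet}
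and \eqref{eq:cut} give $N^2\E[(p_{t+}-p_t)^2\mid\F_t]\gtrsim v_t$. On
$\{K_t\le R\}$ we have $K_{t+1}\le e^\delta R+1$, so $Np_t$ and $Np_{t+}$ are at most
$CR$. Let $\Phi(y)=y^2$ on $[0,CR]$, continued along its tangent beyond. Then $\Phi$
is convex and $0\le\Phi(y)\le2CRy$. The submartingale $\Phi(Np)$ gains
$\gtrsim v_t\one{K_t\le R}$ in conditional mean between $t$ and $t+$. Therefore
\begin{equation}\label{eq:small}
  \sum_t\E'\Big[\frac{v_t}{K_t}\one{K_t\le R}\Big]\lesssim\sum_t\E[v_t\one{K_t\le R}]
  \lesssim\E\Phi(Np_T)\le2CR\,Np_s\lesssim R.
\end{equation}

\emph{Large families.} Fix $t$. Let $f=(G_t(x_t)-\kappa)/h_t(x_t)$, where $\kappa$ is
chosen so that $\pi(f)=0$. Then $\kappa$ lies between $\inf G_t$ and $\sup G_t$, so
$\|f\|_\infty\lesssim\delta$, and Assumption \ref{a:weak}(ii) gives
\begin{equation}\label{eq:decay}
  \|f_r\|_\infty\lesssim\delta\,2^{-(t-r)/m},\qquad r\le t.
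\end{equation}
Let $\mu$ and $\nu$ be the projections of $(a,f)$ and $([N],f)$. Then
\[
  w_t(a_t)-K_t=\frac{H_t}{\bar G_t}\Big(\mu_t-\frac{K_t}N\nu_t\Big),
  \qquad\text{so that}\qquad
  \frac{v_t}{K_t}\lesssim\frac{N|\mu_t|}{K_t}+|\nu_t|.
\]
Cut $[s,t]$ at the times $t-m,t-2m,\ldots$ into blocks $[r,r']$. Lemma
\ref{lem:block} and \eqref{eq:decay} give
\[
  \E\mu_t^2\lesssim\mu_s^2+\frac{p_s}N\sum_{[r,r']}\|f_{r'}\|_\infty^2
  \lesssim\frac{\delta^2}{N^2}.
\]
By Jensen's inequality and \eqref{eq:tilt},
\[
  \E'\Big[\frac{N|\mu_t|}{K_t}\one{K_t>R}\Big]
  \le R^{-1/2}\Big(\E'\frac{N^2\mu_t^2}{K_t}\Big)^{1/2}\lesssim\delta R^{-1/2}.
\]
Next, on $\{K_r\ge1\}$, Lemma \ref{lem:block} gives
$\E[(p_{r'}-p_r)^2\mid\F_r]\lesssim p_r/N\lesssim p_r^2$. By the Cauchy-Schwarz
inequality and Lemma \ref{lem:block} for $\nu$,
\[
  \E'\big[|\nu_{r'}-\nu_r|\mid\F_r\big]
  =\E\Big[\frac{p_{r'}}{p_r}|\nu_{r'}-\nu_r|\;\Big|\;\F_r\Big]
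  \lesssim N^{-1/2}\|f_{r'}\|_\infty.
\]
As $|\nu_s|\le\|f_s\|_\infty$, summing over the blocks yields
$\E'|\nu_t|\lesssim\delta2^{-(t-s)/m}+\delta N^{-1/2}$.

Sum these bounds over $t$ and add \eqref{eq:small}. The total is
$\lesssim R+xR^{-1/2}+\eps+xN^{-1/2}\lesssim\Psi(x)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Let $\pi(f)=0$ and $\pi(f^2)=1$, and let $\mu$ be the projection of $([N],f)$ with
$s=0$, so that $\mu_T=\pi^N(f)$. By Lemmas \ref{lem:increments} and \ref{lem:block},
the initial draw and the mutations contribute $\lesssim(1+\eps^2L)/N$ to
$\E\mu_T^2$. In \eqref{eq:res}, write
\[
  z^i=(\phi_t^i-\mu_t)+(\hat h_t(X_t^i)-1)(\phi_t^i-\mu_t).
\]
By \eqref{eq:dirichlet}, the second part contributes $\lesssim\delta\eps^2/N$ per
step, and $\lesssim\eps^2L/N$ in total. It remains to bound
$\mathcal E\defeq N^{-2}\sum_t\E\sum_{i<j}C_t^{ij}(\phi_t^i-\phi_t^j)^2$.

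Let $b_t(i,j)$ be the last time at which the lineages of $i$ and $j$ coincide, or
$-1$ if there is none. Set $f_r=\phi_r=0$ for $r<0$ and $\phi_r=\phi_T$ for $r>T$;
then $\phi$ remains a martingale. The function $f_{b_t(i,j)}$ takes the same value on
both paths. Subtracting this value from $\phi_t^i$ and $\phi_t^j$, and using
\eqref{eq:posterior}, we obtain
\[
  N\mathcal E\lesssim\sum_{t=0}^{T-1}\E\sum_{j\ne B_t}C_t^{B_tj}
  \big(\phi_t-\phi_{b_t(B_t,j)}\big)^2.
\]
Fix $k\in\{1,2,4,\ldots\}$ with $k\le T$, and an integer $q\ge0$. Consider the terms
with $qk\le t<(q+1)k$ and $k\le t-b_t(B_t,j)<2k$. For them,
$(q-2)k<b_t(B_t,j)<qk$. Their sum is therefore at most
\[
  4\sum_{qk\le t<((q+1)k)\wedge T}\E[Y_t\,c_{qk,t}],\qquad\text{where}\quad
  Y_t=\max_{(q-2)k\le r\le t}(\phi_r-\phi_{(q-2)k})^2.
\]
For $qk\le r\le t$ we have $c_{qk,t}\le c_{r,t}$. So, by Lemma \ref{lem:cut}, Lemma
\ref{lem:summation} applies on this range with the filtration $\GG$ and
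$\kappa\lesssim\Psi(\delta k)$. With Doob's inequality, the sum is
$\lesssim\Psi(\delta k)\,\E(\phi_{(q+1)k}-\phi_{(q-2)k})^2$. By orthogonality of the
increments, these expectations add up to at most $3$ as $q$ varies. The sum over $k$
is geometric, and gives
\[
  N\mathcal E\lesssim\Psi(\delta T)=(\eps L)^{2/3}+\eps LN^{-1/2}.
\]
If $(\eps L)^{2/3}\le N$, the second term is at most the first. Otherwise
\eqref{eq:main} follows from $\lambda\le1$.
\end{proof}

\section{Proofs for Section \ref{sec:lower}}
\label{app:lower}

Let $p^i$ be the projection of $(\{i\},1)$ with $s=0$. Then $\sum_i(p^i)^2$ is a
submartingale whose final mean is $D$, and $ND\ge1$. The last bound lets us absorb
integer parts below.

\begin{lemma}\label{lem:D}
\begin{enumerate}[(i)]
\item If $M_0$ has no atoms, then $\lambda\ge D$.
\item Suppose that on each of $q$ non-overlapping time intervals $[r,r']$, whose
endpoints may be of the form $t+$, and for each $i$,
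\[
  N^2\E[(p_{r'}^i-p_r^i)^2\mid\F_r]\ge\eta\,(Np_r^i)^{1/2}
  \qquad\text{on }\{Np_r^i\le K_*\}.
\]
Then $ND\ge\frac12\min\{K_*,(\eta q)^{2/3}\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Partition the state space into finitely many cells, each of probability at most
$\alpha$ under the initial marginal of $\pi$. Let $f(x_0)$ be an independent random
sign on each cell. For any choice of signs, $\E\pi^N(f)^2\le\lambda+\pi(f)^2$,
because $\E\pi^N(f)=\pi(f)$. After averaging over the signs, the left side is at
least $D$ and the right side at most $\lambda+\alpha$.

(ii) Put $y=ND$ and $J_r=Np_r^{B_0}$. Since $p_r^i=\Q(B_0=i\mid\F_r)$, we have
$\E J_r\le y$, and so $\Q(J_r\le2y)\ge1/2$. If $2y\le K_*$, then
\[
  y\ge N\sum_{[r,r']}\sum_i\E(p_{r'}^i-p_r^i)^2
  \ge\eta\sum_{[r,r']}\E\big[J_r^{-1/2}\one{J_r\le K_*}\big]
  \ge\frac{\eta q}{2\sqrt{2y}}.\qedhere
\]
\end{proof}

The next lemma shows that no unbiased scheme can keep the number of descendants of
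a small set still. It uses Burkholder's inequality \cite[Theorem 3.1]{burkholder}:
if $Y_0,\ldots,Y_k$ is a martingale and $S^2=Y_0^2+\sum_j(Y_j-Y_{j-1})^2$, then the
probability of $\{S>x\}$ is at most $3\|Y_k\|_1/x$ for every $x>0$.

\begin{lemma}\label{lem:rounding}
Under Assumption \ref{a:nondeg} there is $c>0$ with the following property. Let the
scheme be unbiased, let $t\le T-n$, and let $a$ be a set of $K$ particles of time
$t$, with $1\le K\le\min\{N/2,c/\eps\}$. Then the projection of $(a,1)$ satisfies
\[
  N^2\E[(p_{t+n}-p_t)^2\mid\F_t]\gtrsim\eps\sqrt K.
\]
\end{lemma}

\begin{proof}
Condition on $\F_t$. Let $\sigma$ be the first $u>t$ with $K_u\ne K$, or $t+n$ if that
is earlier. Put $\Omega'=\{K_\sigma\ne K\}$ and $\rho=\E_\P|K_\sigma-K|$. As the $K_u$
are integers,
\begin{equation}\label{eq:integer}
  K_\sigma+K\le3K|K_\sigma-K|\qquad\text{on }\Omega'.
\end{equation}
For small $c$, \eqref{eq:p-K} and \eqref{eq:integer} give
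$N|p_\sigma-p_t|\ge|K_\sigma-K|/2$. By optional sampling and \eqref{eq:equivalent},
it suffices to prove $\rho\gtrsim\eps\sqrt K$. Since $\eps\sqrt K\le c$, we may
assume that $\rho$ is below any fixed small constant.

Let $g_u=\log G_u-\inf\log G_u\in[0,\delta]$ and $e_u^i=\one{i\in a_u}-K/N$, and
consider
\[
  W=\sum_{u=t}^{t+n-1}\sum_ie_u^i\,g_u(X_u^i).
\]
We bound $\E_\P|W|$ from both sides. Because $e^{-\delta}\le w_u^i\le e^\delta$,
unbiasedness gives, for $F\ge0$ and $t\le r\le u\le t+n$,
\begin{equation}\label{eq:many-to-one}
  \E_\P\Big[\sum_{j\in a_u}F(X_u^j)\;\Big|\;\F_r\Big]
  \asymp\sum_{i\in a_r}\E_\M[F(X_u)\mid X_r=X_r^i].
\end{equation}

\emph{Upper bound.} We have
$w_u^i-1=g_u(X_u^i)-N^{-1}\sum_jg_u(X_u^j)+O(\delta^2)$. For $u<\sigma$, the inner
sum in $W$ thus equals
\[
  w_u(a_u)-K+O(\delta^2K)=\E_\P[K_{u+1}-K\mid\F_u]+O(\delta^2K).
\]
These terms contribute at most $\rho+C\eps^2K$. For $u\ge\sigma$, which can only
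occur on $\Omega'$, the inner sum is at most $\delta(K_u+K)$ in modulus. By
\eqref{eq:many-to-one} and \eqref{eq:integer}, these terms contribute
$\lesssim\eps K\rho\lesssim\rho$. Hence
\begin{equation}\label{eq:W-upper}
  \E_\P|W|\lesssim\rho+\eps^2K.
\end{equation}

\emph{Lower bound.} Let $\psi_{t+n}=0$, $\hat\psi_u=M_{u+1}\psi_{u+1}$ and
$\psi_u=g_u+\hat\psi_u$, so that $0\le\psi_u\lesssim\eps$. Put
$d_u^j=\psi_{u+1}(X_{u+1}^j)-\hat\psi_u(X_u^{A_u^j})$. Telescoping gives
\begin{align*}
  W={}&\sum_ie_t^i\psi_t(X_t^i)
  +\sum_u\Big(\sum_i(O_u^i-w_u^i)e_u^i\hat\psi_u(X_u^i)+\sum_je_{u+1}^jd_u^j\Big)\\
  &+\sum_u\sum_i(w_u^i-1)e_u^i\hat\psi_u(X_u^i).
\end{align*}
Since $\sum_i|e_u^i|\le K_u+K$, the second line has $L^1$-norm $\lesssim\eps^2K$. The
first line is the final value of a $\P$-martingale, if at each step we reveal the
parents and then the new particles one at a time. As $e_{u+1}^j\ge1/2$ for
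$j\in a_{u+1}$, its square function satisfies $S^2\ge J/4$, where
\[
  J=\sum_{u=t}^{t+n-1}J_u,\qquad J_u=\sum_{j\in a_{u+1}}(d_u^j)^2.
\]
For a single chain with law $\M$, the variables
$\psi_{u+1}(X_{u+1})-\hat\psi_u(X_u)$ are the martingale differences of
$\sum_ug_u(X_u)$. So \eqref{eq:many-to-one} and Assumption \ref{a:nondeg} give
\[
  \E_\P J\asymp\eps^2K,\qquad
  \E_\P\Big[\sum_{r\ge u}J_r\;\Big|\;\F_{u+1}\Big]\lesssim\eps^2K_{u+1}.
\]
Let $J'$ be the sum of those $J_u$ for which $K_t=\cdots=K_{u+1}$. The second bound
and Lemma \ref{lem:summation} give $\E_\P(J')^2\lesssim\eps^4K^2$. With
\eqref{eq:integer}, it also gives
$\E_\P[J-J']\lesssim\eps^2\E_\P[K_\sigma\one{\Omega'}]\lesssim\eps^2K\rho$. As $\rho$
is small, $\E_\P J'\gtrsim\eps^2K$. By the Paley-Zygmund inequality,
$S\gtrsim\eps\sqrt K$ with probability $\gtrsim1$. Burkholder's inequality now yields
\[
  \eps\sqrt K\lesssim\E_\P|W|+\eps^2K.
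\]
Combine this with \eqref{eq:W-upper}. Because $\eps^2K\le c\,\eps\sqrt K$, the error
term is absorbed when $c$ is small.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By Lemma \ref{lem:D}(i) it suffices to bound $D$. We use $q=\lfloor T/n\rfloor$
consecutive blocks of $n$ steps. Lemma \ref{lem:rounding}, \eqref{eq:p-K} and Lemma
\ref{lem:D}(ii) give $ND\gtrsim\min\{N,1/\eps,(\eps L)^{2/3}\}$.

For the term $\eps^2L$, sum the two-sided form of \eqref{eq:mut} over $i$ and $t$, and
keep only $i=B_0$:
\[
  ND\gtrsim\sum_t\E\big[\gamma_t(\xi_t)(1-p_{t+}^{B_0})^2\big].
\]
By Lemmas \ref{lem:gamma} and \ref{lem:summation}, the sum of $\gamma_t(\xi_t)$ over a
block has mean $\gtrsim\eps^2$ and second moment $\lesssim\eps^4$. The maximal
inequality for $\sum_i(p^i)^2$ gives $\Q(\max_tp_{t+}^{B_0}>1/2)\le4D$. By the
Cauchy-Schwarz inequality, each block contributes at least $\eps^2(c-C\sqrt D)$.
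So either $D\gtrsim1$ or $ND\gtrsim\eps^2q$. This proves the first claim.

If $\eps N\le c$, apply Lemma \ref{lem:rounding} to the descendants of $i$ or to
their complement, whichever set is smaller. This gives
\[
  \sum_i\E[(p_{t+n}^i-p_t^i)^2\mid\F_t]
  \gtrsim\eps N^{-3/2}\sum_i\big(p_t^i(1-p_t^i)\big)^{1/2}
  \ge\eps N^{-3/2}\Big(1-\sum_i(p_t^i)^2\Big).
\]
Each block therefore multiplies $1-\E\sum_i(p_t^i)^2$ by at most $1-c\eps N^{-3/2}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:minimax}]
We use two models on $[-1,1]$, both with uniform $M_0$ and
$G_t(x)=\exp(\frac\delta2\operatorname{sign}x)$. Both satisfy Assumption \ref{a:weak}.

In the \emph{block model}, the state is redrawn uniformly at the multiples of $m$ and
is otherwise constant. Assumption \ref{a:nondeg} holds with $n=5m$, so Theorem
\ref{thm:lower} gives $\lambda\gtrsim1\wedge((1+\eps^2L)/N)$.

In the second model, the state is redrawn at every step. Then $\hat h_t$ is constant
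and $Np_{t+}^i=K_{t+1}^i$. Given $\F_{(t-1)+}$, the signs $\zeta^j$ of the particles
of time $t$ are independent and symmetric under $\P$. For a family $a$ of size
$K\le N/2$,
\[
  |w_t(a)-K|\asymp\delta\,\Big|\sum_j\big(\one{j\in a}-K/N\big)\zeta^j\Big|,
\]
which has mean $\gtrsim\delta\sqrt K$ by Khintchine's inequality. Since $O_t(a)-K$ is
an integer, its conditional second moment given $\F_t$ is at least $|w_t(a)-K|$. By
\eqref{eq:equivalent}, Lemma \ref{lem:D}(ii) applies to the intervals $[(t-1)+,t+]$
with $q=T-1$, $\eta\asymp\delta$ and $K_*=N/2$. Hence
$\lambda\gtrsim1\wedge((\eps L)^{2/3}/N)$. Choose the model with the larger bound.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:blind}]
Both schemes have $C_t^{ij}\ge0$ and $\Var_\P(O_t^i\mid\F_t)\lesssim\delta$. For
killing this holds because the $A^j$ are independent. For SSP with mean partition it
is read from the stated law, using $\iota_t\le1$. Lemmas \ref{lem:increments} and
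\ref{lem:block} give the upper bound.

For the lower bound we may assume $N\ge2$ and, by Theorem \ref{thm:lower}, that $\eps$
is small. Put $\alpha^k=(1-w_t^k)_+$ and $\beta^\ell=(w_t^\ell-1)_+$, which are both
$\lesssim\delta$. For small $N\delta$, each scheme keeps all particles with
probability at least $1/2$. The outcome in which only $k$ is eliminated and only
$\ell$ is duplicated has probability $\gtrsim\alpha^k\beta^\ell/(N\delta)$. If $k$
descends from the initial particle $i$ and $\ell$ does not, the sum in \eqref{eq:res}
for $p^i$ differs by at least one between these two outcomes. Hence
\begin{equation}\label{eq:blind}
  N\sum_i\E(p_{t+}^i-p_t^i)^2
  \gtrsim\frac1{N^2\delta}\,\E\Big[\iota_t^2-C\delta^2\sum_i(K_t^i)^2\Big]
  \ge\frac{\E\iota_t^2}{N^2\delta}-C\delta D.
\end{equation}

Consider a block of $n$ steps under $\P$. Follow each particle from the start of the
block through its first offspring. If it has none, call its path interrupted and
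continue it by independent moves. The resulting $N$ paths are conditionally
independent chains with kernels $M_u$, and each is interrupted with probability
$\lesssim\eps$. Form $\lfloor N/2\rfloor$ disjoint pairs. For one pair, let $W$ be the
difference between the two sums of $\log G_u$ over the block. Then $|W|\lesssim\eps$
and $\E_\P W^2\ge2\eps^2$, so $\E_\P|W|\gtrsim\eps$. Interruptions account for only
$O(\eps^2)$ of this mean. Without them, $|W|$ is $\lesssim$ the sum of $|w_u-1|$ along
the two paths. As $\sum_j|w_u^j-1|=2\iota_u$, \eqref{eq:equivalent} gives
$\sum_u\E\iota_u\gtrsim\eps N$, and hence $\sum_u\E\iota_u^2\gtrsim\eps^2N^2/n$. By
\eqref{eq:blind}, each block adds at least $\eps(c-CD)$ to $ND$. So either $D\gtrsim1$
or $ND\gtrsim1+\eps L$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:exact}]
Here $\hat h_t$ is constant. Under $\Q$, the resampling step thus has the same
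conditional law as under $\P$, while $w_t^{1:N}$ is exchangeable, is independent of
$\F_{(t-1)+}$, and has a law that does not depend on the scheme.

(i) Extend functions on $\{0,\ldots,N\}$ by linear interpolation. Set $u_T=\psi$ and
$u_t(k)=\E u_{t+1}(w_t^1+\cdots+w_t^k)$. Write $S$ for this sum, and $w,w'$ for the
next two weights. By exchangeability, $u_t(k+2)-2u_t(k+1)+u_t(k)$ equals
\[
  \E\big[u_{t+1}(S+w+w')-u_{t+1}(S+w)-u_{t+1}(S+w')+u_{t+1}(S)\big].
\]
So every $u_t$ is convex, by induction. If $a_t$ denotes the descendants of $i$,
Jensen's inequality gives $\E[u_{t+1}(K_{t+1}^i)\mid\F_t]\ge u_{t+1}(w_t(a_t))$, with
equality when $K_{t+1}^i$ is a rounding of $w_t(a_t)$. Therefore
$\E\psi(K_T^i)\ge u_0(1)$, with equality for the schemes in the statement.

(ii) The vector $O_t^{1:N}$ is exchangeable and independent of the past. Step $t$
multiplies the expected number of pairs with distinct initial ancestors by
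\[
  \E[O_t^1O_t^2]=1-\frac{\E\sum_i(O_t^i-1)^2}{N(N-1)}.
\]
Finally, $\E[(O_t^i-1)^2\mid\F_t]\ge|w_t^i-1|$, with equality for a rounding of
$w_t^i\le2$.
\end{proof}

\section{Proof of Theorem \ref{thm:weighted}}
\label{app:weighted}

Now $B_T$ is drawn with probabilities $\omega_T^{1:N}/N$. The calculation leading to
\eqref{eq:posterior} is unchanged if each particle is given the \emph{mass}
$\eta^i$, equal to its weight times $h_t$ (or times $\hat h_t$, once $G_t$ has been
included in the weight). The total mass $H$ lies in $[N,e^\eps N]$, and particle $i$
is the reference with conditional probability $\eta^i/H$. As in Lemma
\ref{lem:increments}, one step, or a run of at most $m$ steps without resampling,
changes a projection $\mu$ with conditional variance
\begin{equation}\label{eq:weighted}
  \asymp N^{-2}\Var_\P\Big(\sum_j\tilde\eta^j(\tilde\phi^j-\mu)\Big),
\end{equation}
where tildes denote the new values, before the weights are renormalised. Lemma
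\ref{lem:D}(i) remains valid with $D=\E\sum_i(p_T^i)^2\ge1/N$.

\begin{proof}[Proof of (i)]
Let $\pi(f)=0$ and $\pi(f^2)=1$. Divide the algorithm into merges, splits and at most
$L+2$ \emph{moves}. A move is the initial draw or a run between multiples of $m$,
the last one ending at $T$. The two lightest weights sum to at most $2$. So a merge
followed by a split lowers the sum of the squared weights by at least $30$, and each
move is followed by $O(N)$ merges.

In a move, the weights start at no more than $8$, and the masses are multiplied by
independent factors $1+O(\eps)$ of mean one. By \eqref{eq:weighted}, it contributes
$\lesssim N^{-1}\E[(\tilde\phi-\phi)^2+\eps^2(\phi-\mu)^2]$. All moves together thus
contribute $\lesssim(1+\eps^2L)/N$. A split does not change $\mu$. For a merge of $j$
and $k$, the variance in \eqref{eq:weighted} is
$\lesssim w^jw^k((\phi^j-\mu)^2+(\phi^k-\mu)^2)$. The merge therefore contributes
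$\lesssim N^{-1}\E[b(\phi-\mu)^2]$, where $b$ is the weight of the reference's partner,
and $b=0$ if the reference is not involved. By Lemma \ref{lem:summation} and Doob's
inequality, it remains to show that the conditional expectation of the sum of all
future $b$, given the past and the reference index, is $\lesssim1+\eps^2L$.

Let $x=N\eta/H$, where $\eta$ is the mass of the reference. It is within a factor
$e^\eps$ of the reference's weight. Let $\chi$ be smooth and non-decreasing, with
$\chi(x)=x$ on $[0,3]$ and $\chi$ constant on $[7/2,\infty)$. Consider the change of
$\chi(x)$ in each type of step.
\begin{itemize}
\item A split leaves $\chi(x)$ unchanged, because $4e^{-\eps}\ge7/2$.
\item In a merge involving the reference, it survives and its weight $w\le2$ becomes
$w+b\le2$. So $\tilde x\le3$. The total mass grows by at most $(e^\eps-1)b$, which gives
$\tilde x/x\ge(1+b/w)/(1+b/(2w))$. Hence $\chi(x)$ increases by $\gtrsim b$.
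\item In a move, or in a merge of two other particles, conditioning on the reference
index reweights the step by $\tilde x/x$. So $x/\tilde x$ has conditional mean one. It
equals $1+O(\eps)$ in a move and $1+O(\eps/N)$ in such a merge. The second derivative of
$u\mapsto\chi(x/u)$ is bounded near $u=1$, uniformly in $x$. The conditional mean change
of $\chi(x)$ is therefore $O(\eps^2)$ and $O(\eps^2/N^2)$, respectively.
\end{itemize}
Since $\chi$ is bounded, summing these changes proves the claim.
\end{proof}

\begin{proof}[Proof of (ii)]
Take the block model from the proof of Theorem \ref{thm:minimax}, and consider the
redrawing of the states at a time $km$, with $1\le k\le L-1$. Just before it, the masses
are proportional to the weights $\omega^j$. They are then multiplied by independent
factors of mean one and variance $\asymp\eps^2$. Let $i(j)$ be the initial ancestor of
$j$. By \eqref{eq:weighted} and the Cauchy-Schwarz inequality, the conditional mean
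increase of $\sum_i(p^i)^2$ is
\[
  \gtrsim\eps^2\sum_j\Big(\frac{\omega^j}N\big(1-p^{i(j)}\big)\Big)^2
  \ge\frac{\eps^2}N\Big(1-\sum_i(p^i)^2\Big)^2.
\]
By Jensen's inequality, $ND\gtrsim\eps^2(\lfloor L\rfloor-1)(1-D)^2$. Together with
$ND\ge1$, this proves the claim.
\end{proof}

\end{document}
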